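\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hP}{\widehat{\Phi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\midp}{mid}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1:}}

\begin{document}
\title{\bf Feedback Capacity of Distributed Control over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much uncertainty feedback can overcome when each node of a network observes only its neighbors. In the model of Li and Shi (2017), scalar nodes, each with its own input, share one unknown function of generalized Lipschitz constant at most $L$. They are coupled through a weight matrix $A$ and subject to bounded disturbances. With network-wide information, stabilization was known to be possible for $L\|A\|_\infty<3/2+\sqrt2$, but the critical value for local information was left open. We prove that the states and past inputs of neighbors suffice to reach the full constant. Given $L$ and $a$, a local law that stabilizes every network with $\|A\|_\infty\le a$ exists if and only if $aL<3/2+\sqrt2$. Our law is the same at all nodes, and its state bound does not depend on the size or topology of the network. We then show that on a particular graph, locality can cost an unbounded factor. On unit-weight ring lattices of large degree $d$, with a number of nodes that is a sufficiently large multiple of $d$, the capacity is exactly $(3/2+\sqrt2)/d$ for identical local rules, of order $d^{-1/3}$ for local rules designed for the graph, and between $1$ and $4$ for centralized control. On connected unit-weight regular graphs of large degree and girth at least five, the ratio of the last two capacities is at most logarithmic in the degree.
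\end{abstract}

\section{Introduction}
\subsection{Background}
The capacity of feedback is the largest amount of plant uncertainty that any causal controller can withstand. Xie and Guo \cite{XG} determined it for the scalar system
$$
y(t+1)=f(y(t))+u(t)+w(t),
$$
where $f$ is unknown and $w$ is bounded. One law stabilizes all $f$ of generalized Lipschitz constant at most $L$ exactly when $L$ is below
$$
\kappa:=3/2+\sqrt2 .
$$
Their controller estimates $f$ from the nearest past sample and aims at the middle of the explored interval. Sokolov \cite{Sokolov} reduced the data it must store, and Yao \cite{Yao} showed that six samples are enough. Liu \cite{Liu} recently proved that a sharp threshold also exists for fully coupled vector systems and found its asymptotics in the dimension. In all of these works a single controller sees all the data.

Decentralized control has limits of its own. For linear consensus and formation problems on lattices, they are described by scaling laws for performance \cite{Bamieh,Tegling}. It has long been known that a controller may have to use its input to inform other controllers \cite{Wit68}, and that observed inputs can carry coded data \cite{Bismut,SA}. Nearest-neighbor estimation has also been used to design decentralized adaptive laws \cite{Ma}.

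\subsection{Motivation}
Li and Shi \cite{LS} joined these subjects by asking how the capacity of distributed feedback compares with that of centralized feedback. For a network with weight matrix $A$, they achieved stabilization for $L<\kappa/\|A\|_\infty$. Their nodes must either see all signals in the network, or learn the extreme states of the whole network between consecutive time steps. For nodes that see only their neighbors, they obtained a sufficient condition $L<\|A\|_\dag$, where $\|A\|_\dag\ge 1/\|A\|_\infty$ is defined through a system of recursive inequalities. On long directed cycles this condition degenerates to the small-gain condition $L<1$ (see Section~\ref{sec:generic}). Two questions remain. What is the critical value for local feedback? On a given connected graph, how much can be lost by giving up central control?

Forwarding samples does not answer the first question. Suppose node $l$ influences $j$, and $j$ influences $i$. A new value of $f$ met by $l$ at time $t$ disturbs $j$ at time $t+1$, and $i$ must compensate at once. But $j$ sees that value only at time $t+1$, so its report reaches $i$ at time $t+2$. Forwarded samples can trail the disturbance forever.

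\subsection{Main Results}
We work in the model of \cite{LS}, with deterministic feedback laws, and prove the following.
\begin{itemize}
\item[(i)] The critical value for local feedback over all networks with $\|A\|_\infty\le a$ is exactly $\kappa/a$. The stabilizing rule needs to know $a$ and $L$. It uses only the current states and previous inputs of neighbors, and it tolerates arbitrary changes of topology within this class.
\item[(ii)] On undirected unit-weight graphs of large degree $d$ with lattice-like geometry (conditions (G1)--(G2) below), the local capacity is $O(d^{-1/3})$. This holds even if all data become public after one time step. On ring lattices whose size is a multiple of $d$ the order $d^{-1/3}$ is attained, while the centralized capacity of long rings is at least $1$.
\item[(iii)] On connected unit-weight $d$-regular graphs of large degree and girth at least five, local laws designed for the graph come within a factor $O(\ln d)$ of the centralized capacity.
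\end{itemize}
The idea behind (i) is that a harmful disturbance reveals the missing samples. The state of $j$ shows only one weighted sum of values of $f$. If that sum is large enough to matter, however, its terms must on average be near their extreme admissible values. We prove that this inference is just strong enough to preserve the constant $\kappa$.

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model and the classes of feedback laws. The theorems are stated in Section~\ref{sec:results}, the controllers are built in Section~\ref{sec:laws}, and the proofs are given in Section~\ref{sec:proofs}. Section~\ref{sec:end} lists open problems.

\medskip\noindent{\em Notation}: We write $(y)^+=\max\{y,0\}$ and $\dist(y,P)=\inf_{p\in P}|y-p|$, and we set $\sgn 0=1$. An interval $J$ has length $|J|$ and midpoint $\midp J$. For a matrix, $\|A\|_\infty=\max_i\sum_j|a_{ij}|$.

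\section{The Model}\label{sec:model}
\subsection{Network Dynamics}
Let $A=[a_{ij}]$ be a real $n\times n$ matrix. The neighbors of node $i$ form the set $\N_i=\{j:a_{ij}\ne0\}$, which may contain $i$. Following \cite{LS}, the nodes evolve by
\begin{equation}\label{eq:plant}
\begin{aligned}
z_i(t+1)&=f(x_i(t))+e_i(t),\\
x_i(t+1)&=\sum_{j\in\N_i}a_{ij}z_j(t+1)+u_i(t)+w_i(t),
\end{aligned}
\end{equation}
with $z_i(0)=0$. Here $u_i$ is the input and $f:\R\to\R$ is unknown. The disturbances obey $|e_i(t)|\le e_*$ and $|w_i(t)|\le w_*$, where the bounds are unknown too.

\subsection{Function Space}
For $L>0$, let $\F_L$ consist of the functions with
$$
\lim_{\alpha\to\infty}\ \sup_{y,y'}\frac{|f(y)-f(y')|}{|y-y'|+\alpha}\le L .
$$
Equivalently, for every $L'>L$ there is $c\ge0$ such that
\begin{equation}\label{eq:env}
|f(y)-f(y')|\le L'|y-y'|+c\qquad\text{for all }y,y'.
\end{equation}

\begin{lemma}\label{lem:lip}
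If (\ref{eq:env}) holds, there is an $L'$-Lipschitz function $F$ with $F(0)=0$ and $|f-F|\le|f(0)|+c$.
\end{lemma}
{\it Proof.} The McShane envelope $f_0(y)=\inf_{y'}\{f(y')+L'|y-y'|\}$ is $L'$-Lipschitz and satisfies $f-c\le f_0\le f$. Take $F=f_0-f_0(0)$. \hfill$\square$

\subsection{Feedback Laws}
The flow of node $j$ at time $t$, denoted $\vartheta_j(t)$, lists $x_j$ and $z_j$ up to time $t$ and $u_j$ up to time $t-1$. The network flow $\Theta(t)$ collects the flows of all nodes, and $\Theta(-1)$ is empty. The local flow $\Theta_i(t)$ collects the flows of the nodes in $\N_i\cup\{i\}$.

\begin{definition}
Let the $h^i_t$ be arbitrary maps, which may be designed with knowledge of $A$. A feedback law is
\begin{itemize}
\item {\em global} if $u_i(t)=h^i_t(\Theta(t))$;
\item {\em delayed-sharing} if $u_i(t)=h^i_t(\Theta(t-1),\Theta_i(t))$;
\item {\em local} if $u_i(t)=h^i_t(\Theta_i(t))$;
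\item {\em anonymous} if every node $i$ applies the same map $h_t$ to $\vartheta_i(t)$ and the unordered list of pairs $(a_{ij},\vartheta_j(t))$, $j\in\N_i$.
\end{itemize}
\end{definition}
Anonymous and local laws are the narrowest and the widest readings of the local-flow/local-decision feedback of \cite{LS}. Delayed sharing is the classical information pattern of \cite{Wit71}.

\subsection{Network Capacity}
A law {\em stabilizes} $\F_L$ on $A$ if all signals in (\ref{eq:plant}) are bounded for every $f\in\F_L$, every initial state and all bounded disturbances. It suffices that the $x_i$ be bounded. The {\em capacity} of a class of laws is the supremum of those $L$ for which one of its members stabilizes $\F_L$. The four classes give
$$
L_{\rm an}(A)\le L_{\rm loc}(A)\le L_{\rm del}(A)\le L_{\rm glob}(A).
$$
We use two known impossibility results.

\medskip\noindent{\bf Fact A} (\cite[Theorem 2.1]{XG}; in this form, \cite[Corollary 3.9 and Theorem 3.10]{Liu}). For every causal law and initial state, there is a $\kappa$-Lipschitz $f$ for which the solution of $y(t+1)=f(y(t))+u(t)$ is unbounded.

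\medskip\noindent{\bf Fact B} (\cite[Theorem 2]{LS}). If $A\neq0$ has entries in $\{0,1\}$ and its graph is strongly connected, then $L_{\rm glob}(A)\le4$.

\section{Distributed Stabilizability Theorems}\label{sec:results}
\subsection{Local Feedback on Generic Networks}\label{sec:generic}

\begin{theorem}[Capacity of Local Feedback]\label{thm:main}
Let $a,L>0$.
\begin{itemize}
\item[(i)] If $aL<\kappa$, there are numbers $L'>L$ and $C$ and an anonymous law, all depending only on $(a,L)$, with the following property. For every $n$, every $A$ with $\|A\|_\infty\le a$ and every $f\in\F_L$,
\begin{equation}\label{eq:bound}
\sup_{i,t}\big(|x_i(t)|+|u_i(t)|\big)\le C\big(1+\|x(0)\|_\infty+|f(0)|+c+e_*+w_*\big),
\end{equation}
where $c$ is as in (\ref{eq:env}). For $t\ge1$, the input $u_i(t)$ is a fixed function of the triples $(a_{ij},x_j(t),u_j(t-1))$, $j\in\N_i$. The bound also holds if $A$ varies arbitrarily with time, provided $\|A(t)\|_\infty\le a$ and each node receives these triples for its current neighbors.
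\item[(ii)] If $aL<\kappa$, an anonymous variant that also uses past values of $x_j$ and $z_j$ stabilizes $\F_L$ on every fixed $A$ with $\|A\|_\infty\le a$ and achieves
$$
\limsup_{t\to\infty}|x_i(t)|\le\|A\|_\infty(c+2e_*)+w_*\qquad\text{for all }i.
$$
\item[(iii)] If $aL\ge\kappa$, then for every $n$, no local law stabilizes $\F_L$ on $A=aI_n$.
\end{itemize}
\end{theorem}

Part (ii) is the error bound that \cite[Theorem 1]{LS} obtains from the entire network flow. The law in part (i) does not measure the $z_j$ at all. It does rely on seeing the inputs of neighbors, which belong to the local flow and which it uses as messages. Unlike the controllers of \cite{LS}, it must be given $a$ and $L$.

For comparison, $\|A\|_\dag$ in \cite{LS} is the supremum of the $M$ for which, for every $\omega>0$, the inequalities
$$
0\le p^i_{t+1}\le\Big(M\sum_j|a_{ij}|\max_{s\le t}\{p^j_s,q^j_s\}+\omega-\sum_{s\le t}p^i_s\Big)^+,
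$$
and those with $p,q$ exchanged, force summability. On the directed cycle with unit weights, take $q=0$, and let $p^i_t=\mu^t$ for $t\equiv i\pmod n$ and $p^i_t=0$ otherwise. This shows $\|A\|_\dag\le\mu/(1-\mu^{-n})$ for every $\mu>1$. So $\|A\|_\dag\to1$ as $n\to\infty$, whereas Theorem~\ref{thm:main} gives $\kappa$.

For anonymous laws we obtain the exact capacity of many individual networks, including all regular graphs with unit weights.

\begin{theorem}[Anonymous Capacity]\label{thm:anon}
If $A\ne0$ is nonnegative and its rows are permutations of one another, then $L_{\rm an}(A)=\kappa/\|A\|_\infty$.
\end{theorem}

\subsection{Local Feedback on Lattice-Like Networks}
In the rest of this section $A$ is symmetric with entries in $\{0,1\}$. Let $\B_k(i)$ be the set of nodes within graph distance $k$ of $i$. Suppose $1\le|\N_i|\le d$ for all $i$, and consider the conditions
\begin{itemize}
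\item[(G1)] $|\N_i\cap\N_j|\ge\alpha d$ whenever $j\in\N_i$;
\item[(G2)] every $\B_3(i)$ is covered by at most $\beta$ of the sets $\N_j$.
\end{itemize}

\begin{theorem}[Impossibility Theorem for Delayed Sharing]\label{thm:imp}
Assume (G1) and (G2) with $\alpha>0$, and suppose that
$$
L:=500\Big(\frac{\beta^2}{\alpha^4d}\Big)^{1/3}\le1 .
$$
Then no delayed-sharing law, and hence no local law, stabilizes $\F_L$ on $A$.
\end{theorem}

The exponent is sharp. For odd $d$, the {\em ring lattice} of degree $d$ has its nodes on a circle, and $\N_i$ consists of $i$ and the $(d-1)/2$ nearest nodes on each side.

\begin{theorem}[Price of Decentralization]\label{thm:ring}
There is an absolute constant $d_0$ such that every ring lattice of degree $d\ge d_0$, with $n$ a multiple of $d$, satisfies
$$
L_{\rm an}=\frac{\kappa}{d},\qquad \frac{1}{120}\,d^{-1/3}\le L_{\rm loc}\le L_{\rm del}\le2700\,d^{-1/3}.
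$$
If also $n\ge d(2d+1)$, then $1\le L_{\rm glob}\le4$.
\end{theorem}

Thus a delay of one step in distant information reduces the capacity of a long ring by a factor of order $d^{1/3}$. The constants are crude, and the result should be read as a scaling law. When $n=d$, the ring is the complete graph with self-arcs, on which local and global laws coincide. Its centralized capacity, a case raised in \cite{LS}, therefore has order $n^{-1/3}$ for odd $n$.

\subsection{Local Feedback on Networks without Short Cycles}
High degree alone does not cause this loss.

\begin{theorem}[Possibility Theorem for Girth Five]\label{thm:girth}
There is an absolute constant $d_0$ such that every connected simple $d$-regular graph with $d\ge d_0$ and girth at least five satisfies
$$
\frac1{25\ln d}\le L_{\rm loc}\le L_{\rm glob}\le4 .
$$
\end{theorem}

\section{Stabilizing Feedback Laws}\label{sec:laws}
Two ingredients below are borrowed. Coding data into an observed input goes back to \cite{Bismut,SA}. Restarting with a larger guess after a failure is standard in universal adaptive control; see \cite{FB} and \cite[Appendix A]{Liu}.

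\subsection{Anonymous Feedback for Generic Networks}\label{sec:law}
Assume $aL<\kappa$. Fix $\Lambda$ and $L'$ with $\max\{2,aL\}<\Lambda<\kappa$ and $L<L'<\Lambda/a$. Put
$$
b_{ij}=L'a_{ij}/\Lambda,\qquad \epsilon_0=1-aL'/\Lambda,\qquad \Phi=\Lambda F/L',
$$
with $F$ from Lemma~\ref{lem:lip}. Then $\Phi$ is $\Lambda$-Lipschitz, $\Phi(0)=0$, and
\begin{equation}\label{eq:norm}
x_i(t+1)=\sum_{j}b_{ij}\Phi(x_j(t))+u_i(t)+\omega_i(t),\qquad\sum_j|b_{ij}|\le1-\epsilon_0,
\end{equation}
where $|\omega_i(t)|\le\omega:=a(|f(0)|+c+e_*)+w_*$. The exact value of $\kappa$ enters only through the next lemma, proved in the Appendix.

\begin{lemma}\label{lem:const}
There is $\epsilon\in(0,1/20]$, with $1/\epsilon$ an integer, such that for all $s\in[0,\Lambda-1]$ the numbers $\lambda=\Lambda-1-s$ and $k=2s+6\epsilon$ satisfy
\begin{equation}\label{eq:three}
\frac{k\lambda}2\le1-6\epsilon,\qquad k\lambda\le1+\lambda-6\epsilon,\qquad\frac{k\lambda}{1+k}+\frac{k\lambda}{2\Lambda}\le1-6\epsilon .
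\end{equation}
\end{lemma}
Note also that $k<2\Lambda<6$ and $\lambda+\epsilon<2$.

\subsubsection{Charts}
Nodes exchange coarse descriptions of $\Phi$, which we call charts. Let $K=3\exp(2/\epsilon)$ and $R_q=R_0(9K)^q$ for $q=0,1,\dots$, where $R_0$ is fixed below. A {\em level} of rank $q$ is a number $g\ge R_q$ in $\epsilon R_q\Z$. To it we attach
$$
s(g)=\min\{\epsilon\ln(g/R_q),\ \Lambda-1\}
$$
and the corresponding $\lambda=\lambda(g)$ and $k=k(g)$ of Lemma~\ref{lem:const}.

A {\em chart} of rank $q$ is a triple $(g,J,\hP)$. Here $g$ is a level, $J\supset[-g,g]$ is a compact interval with
\begin{equation}\label{eq:length}
|J|\ge2(1+s(g))g,
\end{equation}
and $\hP:\R\to\R$ takes at each point outside $J$ its value at the nearest endpoint. The chart is {\em valid} if $|\Phi-\hP|\le\Lambda g$ on $J$. In that case
\begin{equation}\label{eq:valid}
|\Phi(y)-\hP(y)|\le\Lambda\big(g+\dist(y,J)\big)\qquad\text{for all }y.
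\end{equation}
The {\em window} of the chart is $\{y:\dist(y,J)\le\lambda g\}$. By (\ref{eq:length}), it contains all points within $\Lambda g$ of $\midp J$.

The {\em blank} chart $(R_q,[-R_q,R_q],0)$ is always valid. We use only charts obtained from blank ones by the following two operations, both of which preserve rank.

\medskip\noindent{\em Merging.} Given charts $(g_j,J_j,\hP_j)$ of one rank, let $g=\max_jg_j$. Enlarge each $J_j$ by $g-g_j$ on both sides, and let $J$ be the union. On $[0,\infty)$ take $\hP$ from a chart whose enlarged interval reaches farthest right. On $(-\infty,0)$ take it from one that reaches farthest left. Break ties by a fixed ordering of charts.

Condition (\ref{eq:length}) is inherited from a chart of level $g$. By (\ref{eq:valid}), merging valid charts gives a valid chart. Since $(1+\lambda(g))g=(\Lambda-s(g))g$ increases with $g$, the new window contains all the old ones.

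\medskip\noindent{\em Extension.} This is allowed only if $\lambda(g)>0$. It takes a side $\tau\in\{\pm1\}$, with $+1$ meaning right, a sign $\sigma'\in\{\pm1\}$, and a new level $g'=(1+v')g$ with $0<v'\le2$. Let $y_0$ be the endpoint of $J$ on side $\tau$. The interval $J'$ is $J$ enlarged by $(1+k)v'g$ on side $\tau$ and by $v'g$ on the other side, where $k=k(g)$. The function is changed only beyond $y_0$, where
\begin{equation}\label{eq:ext}
\hP'(y_0+\tau g\xi)=\hP(y_0)+\sigma'\Lambda g(\xi-v'),\qquad0<\xi\le(1+k)v',
\end{equation}
and it is continued as a constant farther out. Condition (\ref{eq:length}) persists, because $g'\le3g$ gives
$$
|J'|/2\ge(1+s(g))g'+3\epsilon v'g\ge(1+s(g)+\epsilon v')g'\ge(1+s(g'))g'.
$$

Extensions stop once $s(g)=\Lambda-1$. By induction on the operations, every chart of rank $q$, valid or not, therefore satisfies
\begin{equation}\label{eq:size}
g\le KR_q,\qquad J\subset[-7g,7g],\qquad|\hP|\le18g .
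\end{equation}
Its window lies in $[-9g,9g]\subset[-R_{q+1},R_{q+1}]$, and hence in the window of any chart of higher rank.

Each rank has only finitely many charts. Indeed, the part of a chart on one side of the origin is determined by $g$ and a list of extensions on that side. Each entry of the list consists of two levels and a sign, and the new levels increase strictly along the list. By scaling, the number of charts depends neither on $q$ nor on $R_0$.

\subsubsection{Messages}
A {\em message} consists of a rank $q$, a chart of that rank, a side $\tau$ and a sign $\sigma$. Number the messages of each rank by $\iota=0,\dots,\Sigma-1$. The {\em code words} of the message $(q,\iota)$ are the integers
$$
2^q(2\iota+1+2\Sigma l),\qquad l\in\Z .
$$
Distinct messages have disjoint sets of code words. Fix $R_0=\Sigma/\epsilon_0$. Then every real number is within $2^q\Sigma\le\epsilon_0R_q$ of a code word of any given message of rank $q$.

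\subsubsection{The Controller}
\noindent[{\bf Estimator}] At time $t$, node $i$ assigns a chart to each $j\in\N_i$. To {\em reset} means to assign the blank chart of the least rank $q$ with $|x_j(t)|\le R_q$. If $t=0$, or if $u_j(t-1)$ is not a code word, reset. Otherwise decode from $u_j(t-1)$ a chart $(g,J,\hP)$, a side $\tau$ and a sign $\sigma$. Put $X=(x_j(t)-\midp J)/g$, and let $v$ be the least nonnegative number with
\begin{equation}\label{eq:v}
|X-\tau kv/2|\le\Lambda(1+v).
\end{equation}
\begin{itemize}
\item If $v=0$, assign the decoded chart.
\item If $0<v\le\lambda$, assign its extension on side $\tau$ with sign $\sigma'=\sigma\sgn X$. Use the least $v'\ge\max\{v,\lambda/(1+k)\}$ for which $(1+v')g$ is a level.
\item If $v>\lambda$, reset.
\end{itemize}
Since $k<2\Lambda$, the number $v$ exists and (\ref{eq:v}) remains true for all larger numbers. In the second case $v'\le\lambda+\epsilon<2$ and $\midp J'=\midp J+\tau kv'g/2$. So in every case $x_j(t)$ lies in the window of its assigned chart.

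\medskip\noindent[{\bf Feedback}] Node $i$ merges the assigned charts of the highest rank $q$ present into one chart $(g,J,\hP)$, and discards the others. If $\N_i$ is empty, it takes the blank chart of rank $0$. All neighbor states lie in the resulting window, so
$$
\xi_j:=\dist(x_j(t),J)/g\in[0,\lambda].
$$
Let $S_+$ and $S_-$ be the sets of neighbors lying to the right and to the left of $J$. Put $b_\pm=\sum_{j\in S_\pm}b_{ij}$ and $\sigma_\pm=\sgn b_\pm$. Divide $|b_\pm|$ among those $j\in S_\pm$ with $\sgn b_{ij}=\sigma_\pm$, in proportion to $|b_{ij}|$. Call the shares $p_j$, and let $p_j=0$ for all other neighbors. This cancels weights of opposite signs on each side:
\begin{equation}\label{eq:pair}
\sum_{j\in S_\pm}(b_{ij}-\sigma_\pm p_j)=0,\qquad|b_{ij}-\sigma_\pm p_j|=|b_{ij}|-p_j\quad(j\in S_\pm).
\end{equation}
Set $m_\pm=\sum_{j\in S_\pm}p_j\xi_j$ and $m=m_++m_-\le\lambda$. Let $\tau=\sgn(m_+-m_-)$ and $\sigma=\sigma_\tau$. The input $u_i(t)$ is the code word of the message $(q,(g,J,\hP),\tau,\sigma)$ nearest to
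\begin{equation}\label{eq:u}
-\sum_{j\in\N_i}b_{ij}\hP(x_j(t))+\midp J+\tau kmg/2 ,
\end{equation}
the smaller one in case of a tie.

\subsection{Probing with Restarts}
The laws for Theorems~\ref{thm:ring} and \ref{thm:girth} explore $f$ on a scale $R$ so large that the present state and the disturbances are negligible.

\begin{definition}
A {\em probing plan} for $\F_L$ is a feedback law with a parameter $R\ge1$, using neither past inputs nor $z(0)$, that has the following properties for some constant $B$.
\begin{itemize}
\item[(P1)] Each $|u_i(t)|$ is at most $B(R+\|\Theta(t)\|_\infty)$.
\item[(P2)] For every $f\in\F_L$ and all $e_*,w_*$, there is $\delta>0$ such that $1+\|x(0)\|_\infty\le\delta R$ implies $\|x(t)\|_\infty\le BR$ for all $t$.
\end{itemize}
\end{definition}

\noindent[{\bf Restart rule}] Start the plan with $R=1$, and cut time into blocks of $n$ steps. Each node keeps an alarm bit. It shows this bit by changing its input by at most $1$ to an integer of that parity. At the first step of a block, the bit of $i$ is $1$ exactly if $|x_i|>BR$ occurred in the previous block, with $R$ the value then in force. At each later step it is the maximum of the previous bits of $i$ and its neighbors. On a strongly connected graph all bits agree at the last step of the block. If they equal $1$, all nodes restart the plan at the next time $t_0$, with $R=2^{t_0^3}$.

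\subsection{Three Probing Plans}\label{sec:plans}
In this subsection all signals are expressed in units of $R$.

\subsubsection{Local Plan for the Ring}
Let $H=2^T$ be the least power of two with $H^3\ge d$, and let $L'=1/(60H)$. Define $r_1=1$ and $r_{t+1}=H2^{-t}r_t$ for $1\le t\le T$, so that $r_1\le\dots\le r_T=r_{T+1}$. Color node $i$ by $i\bmod d$. Every $\N_i$ then contains each color exactly once. For $1\le t<T$, assign to distinct colors
$$
\text{the {\em coarse} targets }\ \frac{4r_{t+2}\,l}{2^t},\ |l|\le2^t,\qquad\text{and the {\em fine} targets }\ \frac{2r_{t+1}\,l}{H2^t},\ |l|\le H2^t,
$$
with $l$ an integer. This uses at most $H^2+H+2$ colors, which is at most $d$ for large $d$. The remaining colors get target $0$, as do all colors for $t\ge T$. Writing $\pi_i(t)$ for the target of the color of $i$, apply
\begin{align*}
u_i(t)&=\pi_i(t+1)-\sum_{j\in\N_i}\widehat f_{i,t}(x_j(t)),\\
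\widehat f_{i,t}(y)&=\min\Big\{L'|y|,\ \min_{j\in\N_i,\,t'<t}\big[z_j(t'+1)+L'|y-x_j(t')|\big]\Big\}.
\end{align*}

\subsubsection{Two Single-Round Plans}
Choose some nodes as {\em probes} and give each a target in $[-1,1]$. At time $0$ each probe applies its target as input, and all other nodes apply $0$. At time $1$ all inputs are $0$. For $t\ge2$ let $u_i(t)=-\sum_{j\in\N_i}\widehat f_i(x_j(t))$, where $\widehat f_i(y)$ is the value that $i$ has learned at the nearest target available to it.

In the {\em global plan for the ring}, $2d+1$ probes are spaced $d$ apart and have targets $l/d$, $|l|\le d$. Every node learns the value $z(2)$ of every probe.

In the {\em local plan for girth five}, a probe $l$ is {\em revealed} to $i$ if it is the only probe in $\N_j\setminus\{i\}$ for some $j\in\N_i$. Node $i$ then takes $x_j(2)-z_i(2)$ as the value at the target of $l$. The probes are chosen in Section~\ref{sec:girth}.

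\section{Proofs of Statements}\label{sec:proofs}
\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:anon}}
\subsubsection{The Inference Lemma}
\begin{lemma}\label{lem:key}
Suppose that the merged chart of node $i$ at time $t$ is valid, and that its rank satisfies $\epsilon_0R_q\ge\omega$. Then the estimator applied to $u_i(t)$ and $x_i(t+1)$ does not reset, and it assigns a valid chart.
\end{lemma}
{\it Proof.} We use the notation of the feedback step at node $i$, and put $X=(x_i(t+1)-\midp J)/g$.

\step{1} We first bound the new state. By (\ref{eq:norm}) and (\ref{eq:u}),
$$
X=\tau km/2+\Lambda Z,\qquad \Lambda gZ=\sum_jb_{ij}(\Phi-\hP)(x_j(t))+\omega',
$$
where $\omega'$ is the disturbance plus the rounding error. Thus $|\omega'|\le2\epsilon_0R_q\le\epsilon_0\Lambda g$. Let $\theta=\sgn Z$, let $y_0$ be the endpoint of $J$ on side $\tau$, and define
$$
\psi(\xi)=\frac12\Big[1+\xi-\theta\sigma\,\frac{\Phi(y_0+\tau g\xi)-\hP(y_0)}{\Lambda g}\Big],\qquad\xi\ge0 .
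$$
This measures how far $\Phi$ falls short of its extreme admissible value. Validity gives $\psi(0)\ge0$. Since $\Phi$ is $\Lambda$-Lipschitz, $\psi$ is nondecreasing and $1$-Lipschitz.

Consider the contributions to $|Z|=\theta Z$. The term $\omega'$ gives at most $\epsilon_0$, and a neighbor inside $J$ gives at most $|b_{ij}|$. On $S_\pm$, split $b_{ij}$ into $b_{ij}-\sigma_\pm p_j$ and $\sigma_\pm p_j$.

By (\ref{eq:pair}) the first parts sum to zero on each side. The function $\hP$ is constant on that side, so we may replace it by any other constant. We choose the value of $\Phi$ at distance $g$ outside $J$. Since $|\xi_j-1|\le1$, these parts give at most $\sum_{j\in S_\pm}(|b_{ij}|-p_j)$.

Each second part gives at most $p_j(1+\xi_j)$ by (\ref{eq:valid}). On side $\tau$ it gives exactly $p_j(1+\xi_j-2\psi(\xi_j))$. Adding up,
\begin{equation}\label{eq:Z}
|Z|\le1+m-2\sum_{j\in S_\tau}p_j\psi(\xi_j).
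\end{equation}
In particular (\ref{eq:v}) holds with $m$ in place of $v$. Hence $v\le m\le\lambda$, and there is no reset. If $v=0$ we are done, so assume $v>0$.

\step{2} Next we infer a bound on $\psi$ from $v$. We have $|X|>\Lambda>km/2$, so $\sgn X=\theta$ and $\sigma'=\theta\sigma$. Equality holds in (\ref{eq:v}), so $\Lambda(1+v)\le\Lambda|Z|+k(m-v)/2$. With (\ref{eq:Z}) this gives
$$
2\sum_{j\in S_\tau}p_j\psi(\xi_j)\le(m-v)\Big(1+\frac k{2\Lambda}\Big).
$$
Let $p=\sum_{j\in S_\tau}p_j$. Then $0<m/2\le m_\tau\le\lambda p$. For $\zeta\ge\lambda$, average the inequalities $\psi(\zeta)\le\psi(\xi_j)+\zeta-\xi_j$ with weights $p_j/p$. The result is
\begin{equation}\label{eq:E}
\psi(\zeta)\le1+\zeta-E(v),\qquad E(v):=1+\frac1p\Big[m_\tau-\frac{m-v}2\Big(1+\frac k{2\Lambda}\Big)\Big].
\end{equation}

\step{3} We show that $E(v)\ge kv'$. The function $E$ is affine and increasing. From $m/2\le m_\tau\le\lambda p$ and the third inequality of (\ref{eq:three}),
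\begin{equation}\label{eq:E0}
E(0)\ge1-\frac{k\lambda}{2\Lambda}\ge\frac{k\lambda}{1+k}+6\epsilon .
\end{equation}
At the other end, $E(m)=1+m_\tau/p$. Since $\lambda p-m_\tau\le\sum_jp_j(\lambda-\xi_j)\le\lambda-m$,
$$
\frac{m_\tau}p\ge\frac{\lambda m_\tau}{\lambda-m+m_\tau}\ge\frac{\lambda m}{2\lambda-m}\ge(2m-\lambda)^+ .
$$
The last step uses $\lambda m-(2m-\lambda)(2\lambda-m)=2(\lambda-m)^2$. Hence
$$
E(m)-km\ge1+(2m-\lambda)^+-km .
$$
The right side is piecewise affine in $m$. At $m=0,\lambda/2,\lambda$ it equals $1$, $1-k\lambda/2$ and $1+\lambda-k\lambda$, and each of these is at least $6\epsilon$ by (\ref{eq:three}). So $E(m)\ge km+6\epsilon$. Interpolating with (\ref{eq:E0}) gives $E(v)\ge kv+6\epsilon$. Since also $E(v)\ge E(0)$,
$$
E(v)\ge k\max\Big\{v,\frac\lambda{1+k}\Big\}+6\epsilon\ge kv' .
$$
Here we used $k<6$ and the fact that $v'$ exceeds the maximum by at most $\epsilon$.

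\step{4} Finally we check validity. Take $\zeta=(1+k)v'\ge\lambda$ in (\ref{eq:E}). By Step 3 and monotonicity, $0\le\psi\le1+v'$ on $[0,\zeta]$. By the definition of $\psi$, this says
$$
\big|\Phi(y_0+\tau g\xi)-\hP(y_0)-\sigma'\Lambda g(\xi-v')\big|\le\Lambda g(1+v'),\qquad0\le\xi\le\zeta .
$$
By (\ref{eq:ext}), this is $|\Phi-\hP'|\le\Lambda g'$ on the part of $J'$ beyond $y_0$. On the rest of $J'$ the same bound follows from (\ref{eq:valid}). \hfill$\square$

\subsubsection{Proof of Sufficiency}
Let $q_0$ be the least rank with $\epsilon_0R_{q_0}\ge\omega$. Blank charts are valid, merging preserves validity, and charts of different ranks are never combined. By Lemma~\ref{lem:key} and induction on $t$, every chart of rank at least $q_0$ that arises is valid. Consequently no message of such a rank leads to a reset.

Suppose node $i$ has a merged chart of rank $q$ at time $t$, valid or not. Its neighbors' states lie in $[-9KR_q,9KR_q]$. By (\ref{eq:norm}), (\ref{eq:size}) and (\ref{eq:u}),
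\begin{equation}\label{eq:crude}
|u_i(t)|\le27KR_q,\qquad|x_i(t+1)|\le54KR_q+\omega .
\end{equation}
A reset after time $0$ comes from a rank with $R_q<\omega/\epsilon_0$. The state causing it is therefore at most $C_1\omega$ in absolute value, where $C_1=54K/\epsilon_0+1$. New ranks are created only by resets, so every rank that occurs satisfies
$$
R_q\le\max\{R_0,\ 9K\|x(0)\|_\infty,\ 9KC_1\omega\}.
$$
Together with (\ref{eq:crude}), this proves (\ref{eq:bound}). The argument never compares the weights at different times, so it covers varying $A$. Part (i) of Theorem~\ref{thm:main} follows.

For part (ii), let $t\ge1$, and for each $j$ let $t_j<t$ be the earliest time minimizing $|x_j(t)-x_j(t_j)|$. Let $\delta_i(t)$ be the largest of these distances over $j\in\N_i$, or $0$ if $\N_i$ is empty. If $\delta_i(t)\le1$, node $i$ applies $-\sum_ja_{ij}z_j(t_j+1)$, adding $2^{-t}$ if this number is an integer. Otherwise it acts as before. In the new mode,
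\begin{equation}\label{eq:fine}
|x_i(t+1)|\le\|A\|_\infty\big(L'\delta_i(t)+c+2e_*\big)+w_*+2^{-t}.
\end{equation}
The input is not a code word, so it causes resets, but by (\ref{eq:fine}) only at bounded ranks. The preceding argument again shows that the states are bounded.

In a bounded real sequence, only finitely many terms can be farther than a given positive distance from all earlier terms. Thus $\delta_i(t)\to0$. So (\ref{eq:fine}) holds for all large $t$, and part (ii) follows.

\subsubsection{Proof of Necessity}
Let the disturbances vanish. If $A=aI_n$, node $1$ sees only its own flow. It obeys $x_1(t+1)=af(x_1(t))+u_1(t)$, and $z_1$ is determined by $x_1$ and $u_1$. Fact A supplies a $\kappa$-Lipschitz function $af$ for which $x_1$ is unbounded. This proves part (iii).

For Theorem~\ref{thm:anon}, start all nodes at the same state. Under an anonymous law all flows remain equal, by induction on $t$. Their common state obeys the same scalar equation with $a=\|A\|_\infty$, so $L_{\rm an}\le\kappa/\|A\|_\infty$. The reverse inequality is Theorem~\ref{thm:main}(i). \hfill$\square$

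\subsection{Proof of Theorem \ref{thm:imp}}
Suppose a delayed-sharing law stabilizes $\F_L$. Note that $\alpha\le1\le\beta$, and put
$$
\nu=\frac{33\beta}{\alpha L},\qquad\mu=\frac{256\nu}\alpha .
$$
Start every node at one integer $X_0\ge4\mu d/L$. Let $\mathcal H$ be the set of $L$-Lipschitz functions that vanish at $0$. We choose the disturbances, of size at most $1$, so that
$$
z_j(t+1)=\lfloor f(x_j(t))\rfloor,\qquad x_i(t+1)=\sum_{j\in\N_i}z_j(t+1)+\lfloor u_i(t)\rfloor .
$$
Each $f$ now determines one trajectory, whose states are integers.

\step{1} The functions in $\mathcal H$ produce only finitely many trajectories. To see this, consider the maps $h:\Z\to\Z$ with $h(0)=0$ and $|h(y)-h(y')|\le L|y-y'|+1$. They form a compact set in the product topology, which contains $\lfloor f\rfloor|_\Z$ for every $f\in\mathcal H$. Each function $h(\lfloor\cdot\rfloor)$ belongs to $\F_L$. Its trajectory is therefore bounded, and so depends on only finitely many values of $h$. The trajectory is thus a locally constant function of $h$, and compactness proves the claim.

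\step{2} We select an extremal configuration. Write $Y_t=M\mu^t$ for $t\in\Z$, where $M$ is the least number such that
\begin{equation}\label{eq:M}
\sum_{j\in\N_i}\big(|x_j(t)|-Y_{t-1}\big)^+\le Y_t-Y_{t-1}
\end{equation}
for all $f\in\mathcal H$, all $i$ and all $t\ge0$. These inequalities imply $|x_j(t)|\le Y_t$, and in particular $M\ge X_0$. By Step 1, $M$ exists and equality holds for some $(f,i,t)$. Fix that node $i$, and write $\B_k=\B_k(i)$.

An {\em opening} at time $t\ge0$ is a pair $(f,P)$ with $f\in\mathcal H$ and the following properties:
\begin{itemize}
\item $P$ is a finite union of compact intervals and points;
\item $P$ contains $[-Y_{t-2},Y_{t-2}]$ and, if $t\ge1$, the states $x_j(t-1)$ with $j\in\B_3$ on the trajectory of $f$;
\item $f$ is $(L/2)$-Lipschitz on each component of $\R\setminus P$.
\end{itemize}
Its {\em size} is $\rho=Y_t^{-1}\sum_{j\in\N_i}\dist(x_j(t),P)$, which is at most $d$.

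To {\em truncate} $f$ at time $t$ means to keep it on $[-Y_{t-1},Y_{t-1}]$ and continue it by constants. This leaves $\Theta(t)$ unchanged and does not increase any slope. Truncating the extremal function and taking $P=[-Y_{t-1},Y_{t-1}]$ gives an opening of size $1-1/\mu\ge1/2$. We will show that an opening of size $\rho\ge1/2$ at time $t$ yields one of size at least $2\rho$ at time $t+1$. Repeating this contradicts $\rho\le d$.

\step{3} We perturb $f$ in a way that the neighbors of $i$ cannot detect in time. Given such an opening, truncate $f$ and set
$$
f_\theta=f+\theta\,\frac L2\dist(\cdot,P)\in\mathcal H,\qquad-1\le\theta\le1 .
$$
Let $x^\theta$ be the trajectory of $f_\theta$. All states up to time $t-2$ lie in $P$, so $\Theta(t-1)$ and $u(t-1)$ do not depend on $\theta$. The states $x_j(t-1)$ with $j\in\B_3$ also lie in $P$, so the flows $\vartheta_j(t)$ with $j\in\B_2$ do not depend on $\theta$. Hence neither do the inputs $u_h(t)$ with $h\in\N_i$. For these $h$ we obtain
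\begin{equation}\label{eq:move1}
\big|x_h^\theta(t+1)-x_h^0(t+1)-\theta r_h\big|\le d,\qquad r_h:=\frac L2\sum_{j\in\N_h}\dist(x_j^0(t),P).
\end{equation}
For every node $j$, inequality (\ref{eq:M}) at time $t-1$ gives
\begin{equation}\label{eq:move2}
|x_j^\theta(t)-x_j^0(t)|\le d+LY_{t-1}/2,
\end{equation}
which is trivial if $t=0$. Define
$$
P^\theta=[-Y_{t-1},Y_{t-1}]\cup\{x_j^\theta(t):j\in\B_3\}.
$$
Because $f$ was truncated, $(f_\theta,P^\theta)$ is an opening at time $t+1$.

\step{4} We choose $\theta$. By the symmetry of $A$ and (G1),
$$
\sum_{h\in\N_i}r_h=\frac L2\sum_j|\N_i\cap\N_j|\dist(x_j^0(t),P)\ge\alpha dL\rho Y_t/2 .
$$
Let $r=\alpha LY_t/8$ and $S=\{h\in\N_i:r_h\ge r\}$. Since $\rho\ge1/2$, we have $\sum_{h\in S}r_h\ge\alpha dL\rho Y_t/4$. Our constants also give
$$
2d+LY_{t-1}/2\le LY_{t-1}=\frac r{32\nu},\qquad Y_{t-1}\le r/4 .
$$
By (G2) and (\ref{eq:M}), at most $4\beta Y_t/r\le\nu-1$ nodes $j\in\B_3$ have $|x_j^0(t)|>r/2$. So $P^0$ is contained in the union of $[-r/2,r/2]$ and at most $\nu-1$ points.

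Let $h\in S$. The points within $r_h/(4\nu)$ of $P^0$ have measure at most $r+r_h/2\le3r_h/2$. As $\theta$ varies, $x_h^0(t+1)+\theta r_h$ sweeps an interval of length $2r_h$. Its average distance from $P^0$ is therefore at least $r_h/(16\nu)$. Choose $\theta$ for which the sum of these distances over $S$ is at least its average. By (\ref{eq:move1}) and (\ref{eq:move2}), passing to $x_h^\theta(t+1)$ and $P^\theta$ costs at most $r/(32\nu)$ per term. Thus the new opening has size at least
$$
\frac1{\mu Y_t}\sum_{h\in S}\frac{r_h}{32\nu}\ge\frac{\alpha dL}{128\nu\mu}\,\rho=\frac{500^3}{2^{15}\,33^2}\,\rho>2\rho .
$$
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:ring}}
\subsubsection{Preliminaries}
\begin{lemma}\label{lem:restart}
On a strongly connected graph, the restart rule turns a local or global probing plan for $\F_L$ into a law of the same class that stabilizes $\F_L$.
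\end{lemma}
{\it Proof.} The rounding of inputs can be counted as part of $w$. By (P1) and (\ref{eq:env}), for fixed $f$, initial state and disturbance bounds there is $C_2$ with $\|x(t_0)\|_\infty\le C_2^{t_0}2^{(t_0-1)^3}$ for all $t_0\ge1$. This is $o(2^{t_0^3})$, so (P2) applies at every sufficiently late restart. After such a restart, the event $|x_i|>BR$ never occurs again. Hence there are finitely many restarts. Each occurrence of the event forces a later restart, so eventually $\|x(t)\|_\infty\le BR$ with $R$ fixed. \hfill$\square$

\medskip
The plans of Section~\ref{sec:plans} clearly satisfy (P1). To check (P2), let $L<L'$ and work in units of $R$. Write $o(1)$ for a quantity that tends to $0$ with $(1+\|x(0)\|_\infty)/R$, the state here being in the original units, for fixed graph, $f$, $e_*$ and $w_*$. By Lemma~\ref{lem:lip} and scaling, there is an $L'$-Lipschitz $F$ with $F(0)=0$ such that, uniformly in $t$,
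$$
z_j(t+1)=F(x_j(t))+o(1),\qquad x_i(t+1)=\sum_{j\in\N_i}F(x_j(t))+u_i(t)+o(1).
$$
Moreover $x(0)=o(1)$.

\subsubsection{The Local Lower Bound}
Let $L<L'=1/(60H)$, and use the local plan for the ring. Let $P_i(t)$ consist of $0$ and all $x_j(t')$ with $j\in\N_i$ and $t'<t$. Then $|\widehat f_{i,t}(y)-F(y)|\le2L'\dist(y,P_i(t))+o(1)$. So, uniformly in $t$,
\begin{equation}\label{eq:D}
|x_i(t+1)-\pi_i(t+1)|\le\frac1{30H}\sum_{j\in\N_i}\dist(x_j(t),P_i(t))+o(1).
\end{equation}
Every $\N_i$ contains each color once, and the estimator is Lipschitz in its argument and its data. By induction over the finitely many steps $1\le t\le T$,
$$
x_i(t)=\pi_i(t)+\theta_t+o(1)
$$
with a shift $\theta_t$ common to all nodes, and $\theta_1=0$. Thus the grids of targets are shifted but not distorted.

We claim that $|\theta_t|\le0.95\,r_t$ for $1\le t\le T$. Assume this up to a time $t<T$, and split the sum in (\ref{eq:D}) into three parts.
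\begin{itemize}
\item At most $3\cdot2^t$ nodes have coarse targets, and each is within $5r_{t+2}$ of $0$. They contribute at most $7.5Hr_{t+1}$.
\item At most $3H2^t$ nodes have fine targets, and they lie in $[-3r_{t+1},3r_{t+1}]$. Each is within $6r_{t+1}/2^t$ of $P_i(t)$. For $t=1$ this follows from $0\in P_i(t)$, and for $t\ge2$ from the coarse samples of time $t-1$. They contribute at most $18Hr_{t+1}$.
\item The other nodes, at most $H^3$ in number, lie in $[-r_t,r_t]$. Each is within $2r_t/(H2^t)+o(1)=2r_{t+1}/H^2+o(1)$ of $P_i(t)$. For $t=1$ this follows from $\theta_1=0$, and for $t\ge2$ from the fine samples of time $t-1$. They contribute at most $2Hr_{t+1}+o(1)$.
\end{itemize}
Hence $|\theta_{t+1}|\le(27.5/30)r_{t+1}+o(1)$, which proves the claim.

At time $T$ all states lie in $[-r_T,r_T]$. Whenever this holds at a time $t\ge T$, the fine samples of time $T-1$ and (\ref{eq:D}) give $|x_i(t+1)|\le r_T/15+o(1)$. So it holds forever, and (P2) follows. By Lemma~\ref{lem:restart} and $H<2d^{1/3}$, we get $L_{\rm loc}\ge d^{-1/3}/120$.

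\subsubsection{The Remaining Bounds}
The value of $L_{\rm an}$ is given by Theorem~\ref{thm:anon}. The ring satisfies (G1) and (G2) with $\alpha=1/2$ and $\beta=3$. Since $500\cdot144^{1/3}<2700$, Theorem~\ref{thm:imp} gives the bound on $L_{\rm del}$ for large $d$.

Now let $n\ge d(2d+1)$ and $L<L'<1$, and use the global plan. Each $\N_i$ contains at most one probe, so $|x_i(2)|\le L'+o(1)\le1$. Every point of $[-1,1]$ is within $1/(2d)$ of a target. Hence, for $t\ge2$, $\|x(t)\|_\infty\le1$ implies $\|x(t+1)\|_\infty\le L'/2+o(1)\le1$. This proves (P2), so $L_{\rm glob}\ge1$. Fact B gives $L_{\rm glob}\le4$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:girth}}\label{sec:girth}
Cut $[-1,1]$ into $\Gamma=\lfloor d/(20\ln d)\rfloor$ equal cells. Let each node independently become a probe with probability $1/d$, and take the midpoint of a uniformly random cell as its target. Call $i$ {\em bad} if $\N_i$ contains more than $3\ln d$ probes, or if some midpoint is not the target of any probe revealed to $i$.

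The first event has probability at most $1/\lceil3\ln d\rceil!$, which is at most $d^{-6}$ for large $d$. For the second, the girth condition makes the $d$ sets $\N_j\setminus\{i\}$, $j\in\N_i$, disjoint. Each of them reveals a given midpoint with probability $(1-1/d)^{d-1}/\Gamma\ge1/(\mathrm e\Gamma)$. So the second event has probability at most $\Gamma\exp(-d/(\mathrm e\Gamma))\le d^{-6}$.

The Lov\'asz local lemma \cite[Chapter 5]{AS} states that finitely many events of probability at most $p$, each independent of the collection of all but at most $D$ others, can all be avoided if $\mathrm ep(D+1)\le1$. Whether $i$ is bad depends only on the choices in $\B_2(i)$. We may therefore take $p=2d^{-6}$ and $D=2d^4$. For large $d$ there is thus a choice with no bad node, and we fix it.

Let $L<L'=1/(25\ln d)$, and use the local plan for girth five. Then $|x_i(2)|\le3/25+o(1)$, and every node learns $F$ at all midpoints up to $o(1)$. For $t\ge2$, $\|x(t)\|_\infty\le1$ implies $\|x(t+1)\|_\infty\le L'd/\Gamma+o(1)$. Since $L'd/\Gamma<1$ for large $d$, (P2) holds. Lemma~\ref{lem:restart} gives the lower bound, and Fact B gives the upper bound. \hfill$\square$

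\section{Conclusions}\label{sec:end}
In the model of Li and Shi, the cost of local information depends on what is asked of the controller. If one law must serve all networks with $\|A\|_\infty\le a$, where $a$ and $L$ are known, then identical local rules reach the Xie--Guo threshold, and no local law goes further. If the law is designed for a given connected graph, central control can be better by an unbounded factor. That factor has order $d^{1/3}$ on the long ring lattices of Theorem~\ref{thm:ring}, and is at most logarithmic on the graphs of Theorem~\ref{thm:girth}.

Several problems remain open. We do not know the critical value when the inputs of neighbors cannot be observed, or whether the size-independent bound can be obtained without knowing $a$ and $L$. We also do not know whether the logarithm in Theorem~\ref{thm:girth} is needed. Finally, a formula for $L_{\rm loc}(A)$ on general graphs is still missing.

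\section*{Appendix. Proof of Lemma \ref{lem:const}}
By continuity and compactness, it suffices to show that the three inequalities are strict at $\epsilon=0$, where $k=2s$. Since $2<\Lambda<3/2+\sqrt2$, we have $(2\Lambda-3)^2<8$. Hence the quadratic
$$
\chi(y)=2y^2-(2\Lambda-3)y+1
$$
is positive on $\R$. Using $s+\lambda=\Lambda-1$, direct expansion gives
$$
s\lambda\le\frac{(\Lambda-1)^2}4<1,\qquad1+\lambda-2s\lambda=\chi(\lambda)>0,
$$
and
$$
1-\frac{2s\lambda}{1+2s}-\frac{s\lambda}\Lambda=\frac{(s+\Lambda)\chi(s)}{\Lambda(1+2s)}>0 .
$$
These are the three required inequalities. \hfill$\square$

\end{document}
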